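# Near-Optimal Assortments in Sub-linear Time under Any Random Utility Model and Query-Time k-CNF Rules, in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer keeps an arbitrary list of $N$ admissible assortments and must pick one for each arriving customer. Sub-linear methods for this task have relied on the multinomial logit model, under which it reduces to inner product search. We show that utility maximization alone suffices when there are $n=O(\log N)$ items. Fix $k$ and $\beta,\epsilon>0$. After $\tilde O(N^{1+\beta})$ preprocessing, a query takes expected time $\tilde O(N^{1-\delta})$ for a constant $\delta>0$. It consists of prices, any random utility model given by its choice probabilities, and any number of business rules on at most $k$ items each. The answer obeys every rule. With high probability, its revenue falls short of the optimum by at most $\epsilon$ times the highest price, and it is $(1-\epsilon)$-optimal if the ratio of prices is bounded. With polynomial preprocessing, the additive guarantee extends to catalogs of any size, provided that assortments have $O(\log N)$ items and each query has $O(\log N)$ relevant items. Our main tool is a sparsification lemma for arbitrary lists. In dimension $O(\log N)$ it also gives a deterministic sub-linear data structure for $k$-CNF queries, extending partial match. Finally, for regular choice models in place of random utility models, $\Omega(N)$ queries to the model are necessary, even with $O(\log N)$ items.

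## 1. Introduction

Assortment optimization asks which set of items to offer to a customer. In online retail the decision is made afresh at every visit, and the admissible sets often form a plain list, mined from transaction logs or compiled by store managers. Tulabandhula, Sinha and Karra (2020) proposed to index such a list of $N$ assortments so that each customer is served in time sub-linear in $N$. Under the multinomial logit (MNL) model, comparing revenue with a threshold is a linear inequality. They could therefore combine binary search with locality sensitive hashing.

A first requirement that this approach leaves unmet is a richer choice model. The linear inequality is lost under mixed logit, nested logit, Markov chain and rank-based models. Tulabandhula et al. note that they do not know how to handle such models when the feasible assortments have no compact description. Even without constraints, the rank-based problem is NP-hard to approximate (Aouad et al., 2018).

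A second requirement is that business rules may change between visits. Two items may not appear together today, or one may be shown only with an accessory. Rules about single items give the partial match problem, which has sub-linear data structures when there are $n=O(\log N)$ items (Chan, 2017; Gajulapalli et al., 2026). Encoding rules about $k\ge2$ items as partial match takes dimension $\Theta(\log^k N)$. In that dimension these structures give no polynomial saving with polynomial space.

We meet both requirements together. Our contributions are as follows (see Table 1).

- **Every random utility model.** For $n\le c\log N$ and fixed $\epsilon$, a near-linear index finds an assortment within $\epsilon p_{\max}$ of the optimum in expected time $\tilde O(N^{1-\delta})$, where $p_{\max}$ is the highest price. The model is a black box that returns choice probabilities. If the ratio of prices is bounded, the guarantee is multiplicative (Theorem 3.1).
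- **Rules of bounded width, enforced exactly.** For $n\le c\log N$ and fixed $k$, a deterministic near-linear index finds or counts the listed sets that satisfy any given $k$-CNF formula in time $\tilde O(N^{1-\delta})$ (Theorem 3.2). Combining the two indexes gives our main result (Theorem 3.3).
- **Large catalogs.** With polynomial preprocessing, the additive guarantee holds for any $n$ if assortments have $O(\log N)$ items and each query has $O(\log N)$ relevant items (Theorem 3.4).
- **Random utility cannot be weakened to regularity.** If we assume only that enlarging an assortment never raises a choice probability, $\Omega(N)$ calls to the model are needed, even for $n=O(\log N)$ (Theorem 4.1).

| Work | Choice model | Query-time rules | Condition | Preprocessing | Query |
|---|---|---|---|---|---|
| Tulabandhula et al. (2020) | MNL | none | unit-sphere embedding; $\rho$ depends on the accuracy | $nN^{1+\rho}$ | $nN^{\rho}$ |
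| Chan (2017), Gajulapalli et al. (2026) | feasibility only | width 1 | $n\le c\log N$ | $N^{1+\beta}$ | $N^{1-\delta}$ |
| Theorem 3.3 | random utility | width $k$ | $n\le c\log N$ | $N^{1+\beta}$ | $N^{1-\delta}$ |
| Theorem 3.4 | random utility | width $k$ | $O(\log N)$ assortment size and relevant items | $N^{O(1)}$ | $N^{1-\delta}$ |
| Theorem 4.1 | regular | none | $n=O(\log N)$ | unlimited | $\Omega(N)$ |

*Table 1: Searching a list of $N$ assortments. Logarithmic factors are omitted, revenue guarantees are approximate, and $\delta>0$ depends on the fixed parameters.*

The results are asymptotic. The exponent $\delta$ is small, especially for $k\ge2$, and we make no claim about practical running times.

Section 2 sets up the problem, Section 3 gives the algorithms, Section 4 discusses their limits, and Section 5 concludes. The appendices contain further related work and all proofs.

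## 2. Preliminaries

We describe (a) the choice models, (b) the feasible assortments, and (c) the search problem.

### 2.1 Assortment Planning

The items $1,\dots,n$ have prices in $[p_{\min},p_{\max}]$, where $p_{\min}\geq 0$. A customer offered $S$ buys $i\in S$ with probability $\mathbb P(i|S)$ and buys nothing with probability $\mathbb P(0|S)$. The revenue is $R(S)=\sum_{i\in S}p_i\mathbb P(i|S)$.

In a *random utility model* (RUM), the customer has a random *preference list* $\sigma$ of distinct items. She buys its first entry that lies in $S$, and nothing if there is none. MNL, mixed logit, nested logit with dissimilarity parameters in $(0,1]$, probit, Markov chain and rank-based models are all RUMs. A model is *regular* if $\mathbb P(i|S')\le\mathbb P(i|S)$ whenever $S\subseteq S'$ and $i\in S\cup\{0\}$. Every RUM is regular.

We access the model through an oracle that returns the exact choice probabilities of any set $S$, listed or not. The next lemma is an algorithmic form of a construction of Falmagne (1978); see also Fiorini (2004).

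**Lemma 2.1.** *Given a RUM and a set $F$ of items, there is a random preference list on $F$ that induces the same choice probabilities on all subsets of $F$. Its first $r$ entries can be sampled with $2^r\,\mathrm{poly}(|F|)$ operations and oracle calls. If $\mathbb P(0|F)<1$, this also holds conditionally on the list being nonempty.*

### 2.2 Listed Assortments and Query-Time Rules

A collection $\mathcal S$ of at most $N$ assortments is known in advance. If it consists of all frequent itemsets, it is closed under taking nonempty subsets, so each member has at most $\log(N+1)$ items.

A *literal* is a statement "$i\in S$" or "$i\notin S$". A *pattern* is a set of literals, and its *width* is their number. An assortment *matches* a pattern if it satisfies all its literals. A *rule* forbids a pattern, so a set of rules of width at most $k$ is a $k$-CNF formula. A listed assortment is *feasible* if it matches no forbidden pattern.

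A pattern is *present* in a collection $Y$ if some member matches it, and *absent* otherwise. Patterns are *disjoint* if they share no literal. A *partial assignment* $z$ fixes the membership of some items, and $Y_z$ denotes the members of $Y$ that agree with it.

### 2.3 The Search Problem

A query consists of prices, a choice oracle and a set of rules. We write $\mathrm{OPT}$ for the largest revenue of a feasible assortment.

Logarithms are binary. The parameters $c\ge1$, $k\ge1$ and $\beta,\epsilon\in(0,1)$ are constants, and $N$ is sufficiently large in terms of them. The notation $\tilde O$ hides polynomials in $\log N$ that may depend on these constants. Arithmetic operations, oracle calls and draws from explicit distributions have unit cost. Terms containing $p_{\max}/p_{\min}$ are read as $+\infty$ if $p_{\min}=0$.

## 3. New Algorithms for Assortment Planning

We give three algorithms. The first handles any RUM, the second adds rules, and the third handles large catalogs. Auxiliary parameters are local to each subsection.

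### 3.1 First Algorithm: Assort-RUM

The plan is to simulate a few customers and examine only the assortments that sell well to them. A customer's choice may depend on every item, which makes these assortments hard to index. We arrange that few assortments miss a long initial part of her list.

Set $\eta=\beta/(4c)$. Let $\gamma,\kappa\in(0,1/2]$ be the largest numbers with
$$2\gamma\log\frac{ec}{2\gamma}\le\frac\beta4,\qquad \kappa\log\frac{2e}{\kappa}\le\frac\eta2,$$
and put $r=\lfloor\gamma\log N\rfloor$, $t=\lfloor\kappa r\rfloor$ and $\delta=\epsilon^2\kappa\gamma/2$.

**Definition 3.1.** Let $F(Y)$ be the union of the members of $Y$. We call $Y$ *balanced* if, for every $J\subseteq F(Y)$ with $|J|\le r$, at most $2^{-\eta|J|}|Y|$ members are disjoint from $J$.

**Lemma 3.1.** *If $n\le c\log N$ and $|X|\le N$, then $X$ can be partitioned into $\tilde O(N^{\beta/4})$ balanced pieces in time $\tilde O(|X|N^{\beta/2})$.*

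For each piece $Y$, the index stores every nonempty $Y_z$ such that $z$ fixes at most $2r$ items. A query runs Algorithm 1 on each piece $\lceil1/\delta\rceil$ times and returns the best assortment evaluated.

**Algorithm 1: Assort-RUM on a piece $Y$, with $F=F(Y)$**

1. Let $\mu=1-\mathbb P(0|F)$. If $\mu p_{\max}=0$, evaluate one member and stop. Otherwise write $\rho(S)=R(S)/(\mu p_{\max})$.
2. Evaluate $\lceil N^\delta\rceil$ independent uniform members of $Y$. Let $\theta$ be the largest value of $\rho$ among them.
3. Use Lemma 2.1 to draw the first $r$ entries of $t$ independent nonempty preference lists on $F$.
4. Build a decision tree that processes these lists in turn. Move down the current list, branching on whether each entry lies in $S$ unless the path has already determined this. Leave the list at its first entry in $S$, or at its end. A path stops at a *deep* leaf as soon as it has found $r$ items missing from $S$. A path that gets through all the lists ends at a *shallow* leaf.
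5. Evaluate all members of $Y$ in deep leaves. Also evaluate all members in those shallow leaves where the $t$ customers pay at least $(\theta+\epsilon/2)p_{\max}$ on average.

**Theorem 3.1.** *Let $n\le c\log N$ and $1\le |X|\le N$. The index for $X$ is built deterministically in time $\tilde O(|X|N^\beta)$. A query with any RUM and no rules takes expected time $\tilde O(N^\beta+|X|N^{-\delta})$, where*
$$\delta=\Omega\!\left(\frac{\epsilon^2\beta^2}{c\log^2(2c/\beta)}\right).$$
*With probability at least $1-1/N$, it returns a member of $X$ with revenue at least*
$$\mathrm{OPT}-\epsilon\min\Big\{p_{\max},\ \frac{8c}{\beta}\cdot\frac{p_{\max}}{p_{\min}}\,\mathrm{OPT}\Big\}.$$

*Proof outline.* There are few deep leaves, and balance makes each of them small. A shallow leaf determines all $t$ choices, so Hoeffding's inequality controls which members pass the test in Step 5. The full proof is in Appendix C.

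### 3.2 Second Algorithm: Assort-RUM(Rules)

Rules must hold exactly, so sampling cannot enforce them. If a forbidden pattern is common in the current collection, branching on its items discards a constant fraction of the members. If it is absent, we can ignore it. The difficulty lies with patterns that are present but rare. We cut the collection into pieces where all such patterns meet one small set of items, and we require this to survive branching.

**Definition 3.2.** A collection $Y$ is *$(k,r,h,\lambda)$-stable* if the following holds for every partial assignment $z$ that fixes at most $r$ items and has $|Y_z|\ge2^{-2r}|Y|$. There is a set $H_z$ of at most $h$ items such that every nonempty pattern of width at most $k$ that is present in $Y$, but matched by fewer than $\lambda|Y_z|$ members of $Y_z$, involves an item of $H_z$.

**Lemma 3.2 (sparsification of lists).** *For every $k$ and $\alpha\in(0,1)$ there are $\lambda>0$ and $\gamma\in(0,\alpha]$ such that the following holds for all large $m$, with $r=\lfloor\gamma m\rfloor$. We have $\sum_{j\le r}\binom mj\le2^{\alpha m}$. Every collection $X$ of subsets of $n\le m$ items can be partitioned into at most $\lceil m2^{\alpha m}\rceil$ pieces that are $(k,r,\alpha m,\lambda)$-stable. The pieces and the sets $H_z$ can be computed deterministically in time $|X|\,2^{2\alpha m}\mathrm{poly}(m)$.*

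*Proof outline.* Whenever many rare patterns are disjoint, we pass to a large subcollection from which most of them are absent. There are $\Theta(n^k)$ patterns, so counting them gives no useful bound on the number of steps. Instead we keep a weighted ledger of absent patterns and break up its sunflowers, following Impagliazzo, Paturi and Zane (2001). The ledger's weight never exceeds $\alpha n$, and each step adds more weight than it removes from $\log|Y|$. The full proof is in Appendix B.

Apply the lemma with $m=\lfloor c\log N\rfloor$ and $\alpha=\beta/(3kc)$. The *level-$0$ index* for $X$ stores $X$. The *level-$j$ index*, for $1\le j\le k$, partitions $X$ into stable pieces and stores the following for each piece $Y$:

- every nonempty $Y_z$ with $z$ fixing at most $r$ items, together with its size and the number of its members matching each pattern of width at most $k$;
- if $|Y_z|\ge2^{-2r}|Y|$, the set $H_z$ and, for each assignment $y$ to $H_z$, a level-$(j-1)$ index for $(Y_z)_y$ when this is nonempty.

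The stored collections are called *canonical*.

**Algorithm 2: Filtering at level $j$, for rules of width at most $j$**

If the empty pattern is forbidden, return nothing. Otherwise, if $j=0$, return $X$ marked *safe*. If $j\ge1$, process each piece $Y$: drop the forbidden patterns that are absent from $Y$, and call Visit$(\emptyset,0)$. The procedure Visit$(z,d)$ takes the first of the following steps that applies.

1. If $Y_z$ is empty, return nothing.
2. If $|Y_z|<2^{-2r}|Y|$ or $d=\lfloor r/k\rfloor$, return $Y_z$ marked *undecided*.
3. If a forbidden pattern $T$ is matched by at least $\lambda|Y_z|$ members of $Y_z$, call Visit$(z',d+1)$ for every extension $z'$ of $z$ to the items of $T$ that does not match $T$.
4. For each assignment $y$ to $H_z$ with $(Y_z)_y$ nonempty, drop the patterns that contradict $y$ and delete from the others the literals that $y$ makes true. Run level $j-1$ on $(Y_z)_y$ with the resulting rules.

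**Theorem 3.2.** *There is $\delta=\delta(c,k,\beta)>0$ such that the following holds whenever $n\le c\log N$ and $|X|\le N$. The level-$k$ index is built deterministically in time $\tilde O(|X|N^\beta)$, which also bounds the total size of the canonical collections. Given any rules of width at most $k$, Algorithm 2 returns pointers to pairwise disjoint canonical collections in time $\tilde O(N^\beta)$, such that:*

1. *every feasible member of $X$ lies in one of them;*
2. *every member of a safe collection is feasible;*
3. *the undecided collections have at most $|X|N^{-\delta}$ members in total.*

*In particular, the members satisfying a $k$-CNF formula can be counted, and one found if any exists, in time $\tilde O(N^\beta+|X|N^{-\delta})$.*

Assort-RUM(Rules) attaches the index of Section 3.1 to every canonical collection. It scans the undecided collections and runs Assort-RUM on the safe ones. This gives our main result.

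**Theorem 3.3.** *For all $c,k,\beta,\epsilon$ there is $\delta>0$ with the following property. Any collection of at most $N$ assortments on $n\le c\log N$ items can be preprocessed deterministically in time $\tilde O(N^{1+\beta})$. Given any prices, any RUM and any rules of width at most $k$, a query takes expected time $\tilde O(N^{1-\delta})$. It returns a feasible assortment $\hat S$ if one exists, and otherwise reports that none does. In the first case, with probability at least $1-1/N$,*
$$R(\hat S)\ \ge\ \mathrm{OPT}-\epsilon\min\Big\{p_{\max},\ \frac{p_{\max}}{p_{\min}}\,\mathrm{OPT}\Big\}.\tag{1}$$

If $p_{\max}/p_{\min}$ is bounded by a constant, rescaling $\epsilon$ gives a $(1-\epsilon)$-optimal assortment. A constant number of clauses of unrestricted width, such as "show something from this category", can also be imposed. Trying every choice of one true literal per clause costs a polylogarithmic factor.

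### 3.3 Third Algorithm: Assort-RUM(Catalog)

Now let $n$ be arbitrary, and let $a\le c\log N$ be the largest size of a listed assortment. Call a set $Q$ of items *sufficient* for a query if it contains every item mentioned in a rule and every item $i$ with $\mathbb P(i|\{i\})>\epsilon/a$. These are the relevant items. The set $Q$ arrives with the query, so we cannot project the list onto it in advance. The next lemma supplies a substitute.

**Lemma 3.3.** *Fix $\zeta>0$ and suppose $a\le c\log N$. In randomized time $N^{O(1)}$ we can store $N^{O(1)}$ pairs $(\mathcal F,J)$, with $\mathcal F\subseteq\mathcal S$ and $|J|\le c\log N$, and a procedure that does the following. Given $Q$ with $|Q|\le c\log N$, it selects stored pairs in time $\tilde O(N^\zeta)$. Each selected pair has $J\subseteq Q$ and $S\cap Q=S\cap J$ for all $S\in\mathcal F$. With probability at least $1-1/N$ over the preprocessing, the selected collections cover $\mathcal S$ for every such $Q$.*

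For each stored pair we build the index of Theorem 3.3 on $\{S\cap J:S\in\mathcal F\}$, keeping one representative $S$ for each distinct intersection.

**Algorithm 3: Assort-RUM(Catalog)**

1. Select pairs $(\mathcal F,J)$ for $Q$ by Lemma 3.3.
2. For each pair, simplify the rules by declaring the items of $Q\setminus J$ not offered. Query the pair's index, with the choice model restricted to $J$.
3. Return the representative of highest revenue, or report infeasibility if none was found.

**Theorem 3.4.** *For all $c,k,\epsilon$ there is $\delta>0$ with the following property. Any collection of at most $N$ assortments, each with at most $c\log N$ items from a catalog of any size, can be preprocessed in time $N^{O(1)}$. The preprocessing succeeds with probability at least $1-1/N$. Suppose it has succeeded, and a query gives prices, a RUM, rules of width at most $k$ and a sufficient set $Q$ with $|Q|\le c\log N$. Then Algorithm 3 takes expected time $\tilde O(N^{1-\delta})$ and returns a feasible assortment exactly when one exists. With probability at least $1-1/N$, its revenue is at least $\mathrm{OPT}-3\epsilon p_{\max}$. If customers never buy outside $Q$, the guarantee is (1).*

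For example, suppose the expected length $\sum_i\mathbb P(i|\{i\})$ of the preference list is at most a constant $b$. Then at most $ab/\epsilon=O(\log N)$ items exceed the threshold, and $n$ oracle calls find them. So the theorem covers every such RUM, provided the rules mention $O(\log N)$ items. For MNL with weights $v_i$ one may take $b=\sum_{i\ge1}v_i/v_0$.

## 4. Limits of Sub-linear Search

Several guarantees in assortment optimization need only regularity (Berbeglia and Joret, 2020). Sub-linear search needs more.

**Theorem 4.1.** *For all large $N$ there is a collection of $N$ assortments on $O(\log N)$ items, with prices in $\{1/2,1\}$, that has the following property. Suppose an algorithm, given the oracle of any regular model, returns a listed assortment of revenue greater than $\mathrm{OPT}-1/64$ with probability at least $2/3$. Then it makes $\Omega(N)$ expected oracle calls on some regular model, whatever its preprocessing.*

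The two size conditions of Theorem 3.4 are tied to *online orthogonal vectors*. In that problem we preprocess $N$ subsets of a ground set, and must then decide whether one of them is disjoint from a query set.

**Proposition 4.1.** *For each integer $c$, online orthogonal vectors on $c\log N$ elements reduces to assortment search with additive error below $p_{\max}$. The reduction uses no rules, one deterministic preference list and $O(2^c\log N)$ items. One may require either the assortments or the preference list to have at most $\log N+2$ items.*

Suppose either size condition could be dropped from Theorem 3.4. Then online orthogonal vectors would have polynomial preprocessing and query time $\tilde O(N^{1-\delta})$, with both exponents independent of $c$. We know of no such structure, but we do not claim hardness. That claim would usually rest on the strong exponential time hypothesis, which is false if the refutation announced in arXiv:2612.34699 is correct.

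## 5. Concluding Remarks

With logarithmically many items, sub-linear search over a list of assortments needs neither the logit formula nor rules fixed in advance. Near-optimal revenue can be found under any random utility model, while rules of bounded width are enforced exactly. Regularity alone does not allow this.

Three questions remain. Can the multiplicative guarantee be obtained for unbounded price ratios? Can the preprocessing for large catalogs be made near-linear? How large can $\delta$ be for rules of width two or more?

# Supplementary

## Appendix A. Additional Related Work

*Sub-linear assortment planning.* Farias, Li and Sinha (2020) obtain time sub-linear in the number of items for models that include mixed logit. They use latent factor embeddings and do not search an arbitrary list. Chierichetti et al. (2024) show that a RUM is approximately determined by its behavior on sets of size $O(\sqrt n)$. This limits the information needed about a customer, but does not avoid scanning the list.

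*Partial match.* The closest data structures are those of Chan (2017), Andoni, Jiang and Weinstein (2025) and Gajulapalli et al. (2026). They give query time $N^{1-1/O(c\,\mathrm{polylog}\,c)}$ in dimension $c\log N$. For fixed $\beta$ and $\epsilon$, Theorem 3.1 has an exponent of the same form and covers all RUMs. Partial match corresponds to one deterministic preference list. To our knowledge, Theorem 3.2 is new for every $k\ge2$. Andoni, Jiang and Zharkov (2026) use a different regularity lemma, about row and column densities, for approximate orthogonal vectors.

*Borrowed ideas.* Lemma 3.1 is a variant of the decomposition of Gajulapalli et al. and of the density-restoring partition of Göös, Pitassi and Watson (2017). The count of deep leaves follows Schuler's (2005) width reduction. The core-or-petals step in Lemma 3.2 comes from Impagliazzo, Paturi and Zane (2001), who sparsify a known formula. Here the list is decomposed before any formula is known, and one decomposition serves all formulas. Lemma 3.3 combines the passage to a spread subfamily, as in Alweiss et al. (2021), with hashing in the manner of Håstad and Wigderson (2007). Theorem 4.1 adapts the hidden-partition method of Mirrokni, Schapira and Vondrák (2008). The block encoding in Proposition 4.1 is standard in fine-grained complexity.

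## Appendix B. Data Structures for Assortment Search

We use the bound
$$\sum_{j\le x}\binom nj\le\Big(\frac{eM}x\Big)^x\qquad(n\le M,\ 0<x\le M).\tag{2}$$

### B.1 Proof of Lemma 3.1

By (2) and the choice of $\gamma$, there are at most $N^{\beta/4}$ sets of at most $2r$ items.

Let $X'$ be the part of $X$ not yet assigned to a piece, and start with $Y=X'$. While some $J$ violates Definition 3.1, replace $Y$ by its members that are disjoint from $J$. This retains more than a $2^{-\eta|J|}$ fraction of $Y$ and removes $J$ from $F(Y)$. The sets $J$ used are nonempty and pairwise disjoint. So after at most $n$ steps we reach a balanced $Y$ with
$$|Y|\ge2^{-\eta n}|X'|\ge N^{-\beta/4}|X'|.$$
Remove this piece and repeat. There are at most $N^{\beta/4}\ln N+1$ pieces, and each step takes time $\tilde O(|X|N^{\beta/4})$. ∎

### B.2 Proof of Lemma 3.2

A *sunflower* is a family of at least two distinct sets whose pairwise intersections all equal one set, the *core*. The *petals* are the members with the core removed. Erdős and Rado (1960) proved that any family of more than $s!\,q^s$ distinct sets of size $s\ge1$ contains a sunflower with $q+1$ members.

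**Constants.** Put $w_1=\alpha/3$ and $D_1=1$. For $j=2,\dots,k$, define
$$q_j=\Big\lceil\frac4{w_{j-1}}\log\frac8{w_{j-1}}\Big\rceil,\qquad D_j=(j-1)!\,q_j^{\,j-1},\qquad w_j=\frac{w_{j-1}}{2kD_j}.$$
The weights $w_j$ decrease, and $q_j\ge2$. Let $\mathsf H$ be the binary entropy function. Choose $\lambda\in(0,1/4]$ with $\mathsf H(2\lambda)\le w_k/16$. Choose $\gamma>0$ with $\gamma\le\alpha w_k/(64k)$ and $\gamma\log(e/\gamma)\le\alpha$. By (2), $\sum_{j\le r}\binom mj\le2^{\alpha m}$.

Put $u=\lfloor\alpha m/k\rfloor$. For large $m$ we have $u\ge\alpha m/(2k)$, and hence
$$2r\le uw_k/16.\tag{3}$$

**The ledger.** We show how to extract one large stable piece from a nonempty collection $X'$. We maintain a nonempty $Y\subseteq X'$ and a *ledger* $\mathcal L$ of nonempty patterns of width at most $k$, subject to three invariants.

- **(I1)** Every ledger pattern is absent from $Y$.
- **(I2)** No ledger pattern contains another.
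- **(I3)** For $j\ge2$, every sunflower of width-$j$ ledger patterns with nonempty core has at most $q_j$ members.

Call a sunflower as in (I3) *full* if it has exactly $q_j$ members. Initially $Y=X'$ and $\mathcal L=\emptyset$.

Each literal lies in at most $D_j$ ledger patterns of width $j$. For $j=1$ this is clear. For $j\ge2$, delete the literal from these patterns and apply the Erdős–Rado theorem with (I3). There are $2n$ literals, so the ledger's weight satisfies
$$W(\mathcal L):=\sum_{T\in\mathcal L}w_{|T|}\le2n\sum_{j=1}^kw_jD_j\le2n\Big(w_1+\frac{w_1}2\Big)=\alpha n.\tag{4}$$
Our potential is $\Phi=\log|Y|+W(\mathcal L)$.

**Inserting a batch.** Consider a batch of pairwise disjoint nonempty patterns of width at most $k$, and suppose that:

- each is absent from the current $Y$;
- none contains a ledger pattern;
- there is no full sunflower at any width occurring in the batch.

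To *insert* the batch, delete every ledger pattern that contains one of its members, and then add the batch. This preserves (I1) and (I2). A sunflower with nonempty core contains at most one pattern of the batch. A violation of (I3) would therefore contain a full sunflower of old patterns of the same width, so (I3) is preserved too.

An inserted pattern of width $i$ causes deletions of total weight at most
$$\sum_{j>i}w_jD_j=\sum_{j>i}\frac{w_{j-1}}{2k}\le\frac{w_i}2.$$
So each inserted pattern of width $i$ increases $W$ by at least $w_i/2$.

**Move 1: there is a full sunflower.** Choose one of the smallest width $j$, with core $C$, and write $w=w_{j-1}$. The core and the petals are nonempty and have width less than $j$, where there is no full sunflower. They are proper subsets of ledger patterns, so by (I2) they contain no ledger pattern. Let $\pi$ be the fraction of $Y$ that matches $C$.

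- If $\pi\le w/8$, remove from $Y$ the members matching $C$, and insert $C$. Then $\log|Y|$ falls by at most $2\pi\le w/4$, while $W$ rises by at least $w/2$.
- If $\pi>w/8$, keep only the members matching $C$. By (I1), all $q_j$ petals are now absent, and we insert them. Then $\log|Y|$ falls by at most $\log(8/w)\le q_jw/4$, while $W$ rises by at least $q_jw/2$.

In both cases $\Phi$ rises by at least $w_k/4$.

**Move 2: there is no full sunflower.** Consider each $z$ that fixes at most $r$ items and has $|Y_z|\ge2^{-2r}|Y|$. Call a nonempty pattern of width at most $k$ *$z$-rare* if it is present in $Y$ and matched by fewer than $\lambda|Y_z|$ members of $Y_z$. Greedily construct a maximal family $\mathcal M_z$ of pairwise disjoint $z$-rare patterns.

Suppose some $\mathcal M_z$ has at least $u$ patterns, and fix $u$ of them. By Markov's inequality, at least half of the members of $Y_z$ match at most $2\lambda u$ of these. Group those members by the exact subfamily they match. There are at most $2^{\mathsf H(2\lambda)u}$ groups, so the largest group $Y'$ satisfies
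$$\log|Y|-\log|Y'|\le2r+1+\mathsf H(2\lambda)u\le\frac{uw_k}8+1,$$
where we used (3).

At least $(1-2\lambda)u\ge u/2$ of the fixed patterns are absent from $Y'$. They were present in $Y$, so by (I1) they contain no ledger pattern. Replace $Y$ by $Y'$ and insert them. The weight rises by at least $uw_k/4$. Hence $\Phi$ rises by at least $uw_k/8-1\ge w_k/4$ for large $m$.

**Termination.** The potential starts at $\log|X'|$, and by (4) it never exceeds $\log|X'|+\alpha m$. So the process stops after $O(m)$ moves. At that point $\log|Y|+\alpha m\ge\Phi\ge\log|X'|$, which gives $|Y|\ge2^{-\alpha m}|X'|$.

Since neither move applies, each $\mathcal M_z$ has fewer than $u$ patterns. Let $H_z$ be the set of items they involve, so that $|H_z|\le ku\le\alpha m$. By maximality, every $z$-rare pattern shares a literal with a pattern of $\mathcal M_z$, and therefore involves an item of $H_z$. Thus $Y$ is stable.

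Remove $Y$ from $X'$ and start again with an empty ledger. Since $|X|\le2^m$, nothing remains after $\lceil m2^{\alpha m}\rceil$ rounds.

Full sunflowers have constant size and can be found by exhaustive search in time $\mathrm{poly}(m)$. Each member of $Y$ lies in at most $2^{\alpha m}$ collections $Y_z$, so each move takes time $|X|2^{\alpha m}\mathrm{poly}(m)$. This gives the stated running time. ∎

### B.3 Proof of Lemma 3.3

Items that occur in no listed assortment can be removed from $Q$. With $m=\lfloor c\log N\rfloor$, at most $mN$ items remain. Let $B\ge2$ be an integer constant with
$$\frac{\log(ec\log B)}{\log B}+\frac{2c}B\le\zeta.$$
For a set $U$ contained in some listed assortment, define
$$\mathcal S_U=\{S\in\mathcal S:U\subseteq S\},\qquad A_U=\{i:|\mathcal S_{U\cup\{i\}}|\ge|\mathcal S_U|/B\}.$$
Each assortment has at most $m$ items, so $|A_U|\le Bm$.

**Storage.** Draw $g=\lceil4^{m/B}(m+2)\ln(2mN)\rceil$ independent uniform functions $h$ from the items to $\{1,\dots,Bm\}$. For every $U$, every $J\subseteq A_U$ with $|J|\le m$, every drawn $h$ and every $Z\subseteq\{1,\dots,Bm\}$, store $J$ together with
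$$\mathcal F(U,J,h,Z)=\{S\in\mathcal S_U:\ h(i)\notin Z\text{ for all }i\in S\setminus J\}.$$
There are at most $N2^m\cdot2^{Bm}\cdot g\cdot2^{Bm}=N^{O(1)}$ such pairs.

**Selection.** Given $Q$, run through all drawn $h$ and all $U\subseteq Q$ with $|U|\le\log N/\log B$ and $\mathcal S_U\ne\emptyset$. Select the pair with $J=Q\cap A_U$ and $Z=h(Q\setminus J)$. By (2) and the choice of $B$, this takes time $\tilde O(N^\zeta)$. No member of the selected collection contains an item of $Q\setminus J$, because such an item hashes into $Z$. Hence $S\cap Q=S\cap J$ for all its members.

**Covering.** Fix $S\in\mathcal S$ and $Q$. Start from $U=\emptyset$. While some item of $S\cap Q$ is outside $A_U$, add it to $U$. Each addition divides $|\mathcal S_U|$ by more than $B$, and $S$ remains in $\mathcal S_U$. So the process ends with $|U|\le\log N/\log B$ and $S\cap Q\subseteq J=Q\cap A_U$.

The set $S\setminus J$ is then disjoint from $Q$. Its hash values are therefore independent of $Z$, which has at most $m$ elements. For each $h$, the selected collection contains $S$ with probability at least $(1-1/B)^m\ge4^{-m/B}$. All $g$ functions fail with probability at most $(2mN)^{-(m+2)}$. A union bound over at most $N(2mN)^m$ pairs $(S,Q)$ completes the proof. ∎

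## Appendix C. Proofs for Correctness and Time-Complexities

### C.1 Proof of Lemma 2.1

Delete the items outside $F$ from the customer's list $\sigma$, and append the symbol $0$. For $U\subseteq F$ and $i\in(F\setminus U)\cup\{0\}$, let $f(U,i)$ be the probability that $i$ appears in $\sigma$ and is preceded by exactly the items of $U$. For $W\subseteq F\setminus\{i\}$ we have
$$\mathbb P(i|F\setminus W)=\sum_{U\subseteq W}f(U,i).\tag{5}$$
Möbius inversion gives
$$f(U,i)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\,\mathbb P(i|F\setminus W),$$
which takes $2^{|U|}$ oracle calls to compute.

Let $g(U)=\sum_if(U,i)$. This is the probability that the first $|U|$ entries form the set $U$. So $g(\emptyset)=1$, and $g(U)=\sum_{j\in U}f(U\setminus\{j\},j)$ for $U\ne\emptyset$.

Generate a new list as follows. If its entries so far form $U$, append $i$ with probability $f(U,i)/g(U)$, and stop on reaching $0$. By induction on $|U|$, the new list has the same functions $g$ and $f$. By (5), it has the same choice probabilities. To condition on the list being nonempty, exclude $0$ at the first step and renormalize. ∎

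### C.2 Proof of Theorem 3.1

Put $\Lambda=\log(2c/\beta)$. The definitions give $\gamma=\Theta(\beta/\Lambda)$ and $\kappa=\Theta(\beta/(c\Lambda))$, so $\delta$ has the stated order. They also give $\delta\le\gamma\le\beta/8$ and $\kappa\le\eta/2$. For large $N$, using (2) for the first inequality,
$$\binom{r+t}t\le2^{\eta r/2},\qquad2^{-\eta r/2}\le N^{-\delta},\qquad e^{-\epsilon^2t/2}\le N^{-\delta}.\tag{6}$$
Each assortment lies in at most $N^{\beta/4}$ stored collections $Y_z$. With Lemma 3.1, this proves the preprocessing bound.

Consider one run on a piece $Y$. If $\mu p_{\max}=0$, all its members have zero revenue and Step 1 is correct. So assume $\mu p_{\max}>0$.

**The tree.** Along a path, at most $r$ branches find an item missing. At most $t$ branches find an item offered, one for each list. The depth is therefore at most $r+t\le2r$, and every leaf corresponds to a stored or empty collection. The first $r$ entries of each list suffice, because the path stops if all of them are missing. Steps 1–4 take time $\tilde O(2^{2r}+N^\delta)=\tilde O(N^{\beta/4})$.

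**Deep leaves.** Write $0$ for a branch that finds an item missing and $1$ for one that finds it offered. The path to a deep leaf has exactly $r$ zeros and at most $t$ ones, and it ends in a zero. Padding it with ones to length $r+t$ is injective, so there are at most $\binom{r+t}t$ deep leaves. By balance, each contains at most $2^{-\eta r}|Y|$ members. By (6), together they contain at most $N^{-\delta}|Y|$ members.

**Shallow leaves.** For the analysis, extend the $t$ sampled lists to complete lists. For $S\in Y$, let $\hat\rho(S)$ be the average payment of these customers divided by $p_{\max}$. It is the mean of $t$ independent variables in $[0,1]$ with expectation $\rho(S)$, and it is independent of $\theta$. If $S$ lies in a shallow leaf, Step 5 compares exactly this quantity with $\theta+\epsilon/2$.

Condition on $\theta$. By Hoeffding's inequality and (6), a member with $\rho(S)\le\theta$ has $\hat\rho(S)\ge\theta+\epsilon/2$ with probability at most $N^{-\delta}$.

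The expected fraction of members with $\rho(S)>\theta$ is the probability that one further uniform sample strictly beats all those of Step 2. By symmetry, this is at most $N^{-\delta}$.

Step 5 thus evaluates at most $3N^{-\delta}|Y|$ members in expectation. Summing over the pieces and repetitions proves the query time.

**Revenue.** Let $Y$ be the piece containing an optimal $S^*$. If $\rho(S^*)\le\theta+\epsilon$, Step 2 has found an assortment within $\epsilon\mu p_{\max}$ of the optimum. Otherwise $S^*$ is evaluated unless $\hat\rho(S^*)<\theta+\epsilon/2$, which has probability at most $N^{-\delta}$. After $\lceil1/\delta\rceil$ repetitions, the loss is at most $\epsilon\mu p_{\max}$ with probability at least $1-1/N$.

It remains to bound $\mu$. Clearly $\mu\le1$. Balance with $|J|=1$ shows that each item of $F$ lies in at least a fraction $1-2^{-\eta}\ge\eta/2$ of the members of $Y$. A customer's list on $F$ is nonempty with probability $\mu$. In that case a uniform member of $Y$ contains its first entry with probability at least $\eta/2$. So the average revenue over $Y$ is at least $\mu\eta p_{\min}/2$, and
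$$\mu\le\frac{2\,\mathrm{OPT}}{\eta\,p_{\min}}=\frac{8c}\beta\cdot\frac{\mathrm{OPT}}{p_{\min}}.\qquad∎$$

### C.3 Proof of Theorem 3.2

**Correctness.** We use induction on the level $j$. At level $0$ the only possible forbidden pattern is the empty one, and the algorithm is correct.

Let $j\ge1$. Dropping patterns absent from $Y$ does not affect feasibility within $Y$. Step 3 splits $Y_z$ and discards only members that match a forbidden pattern. A node at depth $d$ fixes at most $kd\le r$ items, so the data it needs are stored.

In Step 4 we have $|Y_z|\ge2^{-2r}|Y|$. Every remaining forbidden pattern is present in $Y$ and matched by fewer than $\lambda|Y_z|$ members of $Y_z$. By stability, it involves an item of $H_z$. Each assignment $y$ therefore contradicts it or shortens it. The new rules have width at most $j-1$, and they are equivalent to the old ones on $(Y_z)_y$. The collections returned in Step 2 or passed down in Step 4 are pairwise disjoint. Induction now gives disjointness and properties 1 and 2.

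**Undecided members.** Within one piece, the tree of calls to Visit has degree at most $2^k$ and depth at most $\lfloor r/k\rfloor$. So it has at most $2^r$ leaves. Those with $|Y_z|<2^{-2r}|Y|$ contain at most $2^{-r}|Y|$ members in total.

Step 3 discards at least a $\lambda$ fraction of its node. The nodes at depth $\lfloor r/k\rfloor$ therefore contain at most $(1-\lambda)^{\lfloor r/k\rfloor}|Y|$ members.

At each level, the collections being queried are disjoint subcollections of $X$. The total number of undecided members is thus at most
$$k\Big(2^{-r}+(1-\lambda)^{\lfloor r/k\rfloor}\Big)|X|.$$
Since $r=\Theta(\log N)$, this is at most $|X|N^{-\delta}$ for a constant $\delta>0$.

**Time and space.** One call at level $j$ treats $\tilde O(2^{\alpha m})$ pieces. It visits at most $2^{r+1}\le2^{\alpha m+1}$ nodes per piece and makes at most $2^{\alpha m}$ lower-level calls per node. Over $k$ levels, the query time is $\tilde O(2^{3k\alpha m})=\tilde O(N^\beta)$.

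Each member lies in at most $2^{\alpha m}$ collections $Y_z$, and in one $(Y_z)_y$ for each of them. So the total size grows by a factor of at most $2^{\alpha m}$ per level. Building one level costs $\tilde O(2^{2\alpha m})$ per member, by Lemma 3.2. The preprocessing time is $\tilde O(|X|2^{(k+1)\alpha m})\le\tilde O(|X|N^\beta)$.

To count the feasible members, add the sizes of the safe collections and test the undecided members one by one. ∎

### C.4 Proof of Theorem 3.3

Apply Theorems 3.1 and 3.2 with $\beta'=\beta/3$. In Theorem 3.1 use the tolerance $\epsilon\beta'/(8c)$. Let $\delta_1$ and $\delta_2$ be the respective exponents.

The canonical collections have total size $\tilde O(N^{1+\beta'})$. Attaching an Assort-RUM index to each takes total time $\tilde O(N^{1+2\beta'})$.

A query returns $\tilde O(N^{\beta'})$ disjoint collections. Scanning the undecided ones and querying the safe ones takes expected time
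$$\tilde O\big(N^{2\beta'}+N^{1-\delta_1}+N^{1-\delta_2}\big).$$
We may therefore take $\delta=\min\{1/3,\delta_1,\delta_2\}$.

Only feasible assortments are candidates, and at least one candidate is found whenever a feasible assortment exists. An optimal feasible assortment is either scanned or lies in a safe collection whose best revenue is $\mathrm{OPT}$. In the second case, Theorem 3.1 applied to that collection gives (1). ∎

### C.5 Proof of Theorem 3.4

Let $\delta_0$ be the exponent of Theorem 3.3 for $c,k,\epsilon$ and $\beta=1/2$. Apply Lemma 3.3 with $\zeta=\delta_0/2$. Each stored pair gives at most $N$ sets on at most $c\log N$ items. So the preprocessing is polynomial, and the expected query time is $\tilde O(N^{1-\delta_0/2})$.

The rules involve only items of $Q$, and $S\cap Q=S\cap J$ on each selected collection. Step 2 therefore preserves feasibility. The selected collections cover $\mathcal S$, so feasibility is decided correctly.

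A customer chooses differently from $S$ and from $S\cap Q$ only if her list contains an item of $S\setminus Q$. Item $i$ is on her list with probability $\mathbb P(i|\{i\})$, which is at most $\epsilon/a$ outside $Q$. Hence, for every listed $S$,
$$|R(S)-R(S\cap Q)|\le\epsilon p_{\max}.$$
Consider a selected collection containing an optimal $S^*$. With probability at least $1-1/N$, its query returns a representative $\hat S$ with $R(\hat S\cap Q)\ge R(S^*\cap Q)-\epsilon p_{\max}$. Thus $R(\hat S)\ge\mathrm{OPT}-3\epsilon p_{\max}$.

If customers never buy outside $Q$, then $R(S)=R(S\cap Q)$ for all $S$, and (1) carries over unchanged. ∎

### C.6 Proof of Theorem 4.1

**The assortments.** For an even $d=O(\log N)$ there are vectors $u_1,\dots,u_N\in\{\pm1\}^d$, each with coordinate sum zero, such that $\langle u_i,u_j\rangle\le d/32$ for $i\ne j$. Indeed, take $u_j=(v_j,-v_j)$ with the $v_j$ independent and uniform. By Hoeffding's inequality, each pair fails with probability at most $e^{-d/4096}$.

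Items $1,\dots,d$ have price $1/2$, and one further item $\star$ has price $1$. The listed assortments are $S_j=\{i:u_{j,i}=1\}\cup\{\star\}$.

**The models.** For any set $S$, put
$$s=\frac{|S\setminus\{\star\}|}d,\qquad y_j=\frac1d\sum_{i\in S\setminus\{\star\}}u_{j,i}\in\Big[-\frac12,\frac12\Big],\qquad G_j=\max\Big\{y_j-\frac14,\,0\Big\}.$$
In model $j$, let
$$\mathbb P_j(i|S)=\frac{4-s-u_{j,i}G_j}{4d}\qquad(i\in S\setminus\{\star\}).$$
These numbers are positive and sum to $L_j(S)=(4s-s^2-y_jG_j)/4\le3/4$. The remaining probability goes to $\star$ if it is offered, and to no purchase otherwise.

Each model is regular. Adding an item of $\{1,\dots,d\}$ raises $s$ by $1/d$ and changes $G_j$ by at most $1/d$, so no $\mathbb P_j(i|S)$ increases. It also raises $4s-s^2$ by at least $2/d$ and changes $y_jG_j$ by at most $1/d$. So $L_j$ increases, and neither $\star$ nor no purchase gains probability. Adding $\star$ only removes the probability of no purchase.

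For $S_i$ we have $s=1/2$ and $y_j=\langle u_i,u_j\rangle/(2d)$. The latter equals $1/2$ if $i=j$ and is at most $1/64$ otherwise. In model $j$ the revenue is $R(S_i)=1-L_j(S_i)/2$. Hence $S_j$ beats every other listed assortment by exactly $1/64$, and the algorithm must identify $j$.

**Few models are exposed by one call.** Define a reference model by the same formulas with $G_j$ replaced by $0$. Say that $S$ *exposes* $j$ if $y_j>1/4$. If $S$ does not expose $j$, then model $j$ and the reference model give the same answer on $S$.

Suppose $S$ exposes a set $E\neq\emptyset$ of indices. By the Cauchy–Schwarz inequality,
$$\frac{|E|d}4<\Big\langle\mathbf 1_{S\setminus\{\star\}},\sum_{j\in E}u_j\Big\rangle\le d\sqrt{|E|+\frac{|E|^2}{32}},$$
so $|E|<32$.

Fix the algorithm's random bits and run it on the reference model for at most $\ell$ calls. These calls expose at most $32\ell$ indices. For every other $j$, the run on model $j$ is identical up to that point, and its output can be correct for at most one such $j$. So for uniform $j$, the algorithm succeeds within $\ell$ calls with probability at most $(32\ell+1)/N$.

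If it makes at most $\ell_0$ expected calls on every model, Markov's inequality shows that it succeeds within $3\ell_0$ calls with probability at least $1/3$. Hence $\ell_0=\Omega(N)$. ∎

### C.7 Proof of Proposition 4.1

Split the ground set into at most $\lceil\log N\rceil$ blocks of at most $c$ elements. For each block $K$ and each $V\subseteq K$, create an item $(K,V)$ of price $0$. Add an item $\star$ of price $1$, which belongs to every assortment and comes last on the preference list. For a set $x$, define
$$A(x)=\{(K,x\cap K):K\text{ a block}\},\qquad B(x)=\{(K,V):V\cap x\ne\emptyset\}.$$
Then $A(x)$ meets $B(y)$ exactly when $x$ meets $y$.

For small assortments, list $A(x)\cup\{\star\}$ for each stored set $x$, and let the customer for query $y$ rank $B(y)$ before $\star$. For a short preference list, use $B(x)\cup\{\star\}$ and $A(y)$ instead. In both cases the revenue is $1$ if $x\cap y=\emptyset$ and $0$ otherwise. Any additive error below $1$ therefore decides the query. ∎
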